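# Answering Twice: A Tight Memory–Probe Trade-off for Private Count-Based Beacons

Claude

*Autonomous unpublished manuscript*

***Abstract*—A differentially private Beacon cannot keep drawing fresh noise when a query is repeated. MBeacon therefore stores every answer it gives. We determine how far this store can shrink if the Beacon may consult its database instead. Consider $M$ threshold queries on $N$ patients. The Beacon keeps $S$ secret bits, reads at most $\ell$ counts per query, and always repeats its answers. Each answer must be correct with probability $2/3$ if its count is at least $w$ away from the threshold. For Beacons that, like MBeacon, see the data only through counts, the optimal memory under $(\epsilon,\delta)$-differential privacy is**
$$S=\Theta\Big(L+\frac{M^2L}{\ell\,\epsilon^2w^2}\Big),\qquad L=\ln(1/\delta).$$

This holds for $1\le\ell\le M$, $\delta\le(NM)^{-4}$, $\epsilon\le L/2$ and $9\sqrt{ML}/\epsilon\le w\le M/\epsilon$, with the threshold at least $w$ away from $0$ and $N$. The lower bound allows adaptive probes and memory that depends on all the counts. The matching construction is non-explicit, and we do not charge for computation or program size. For Beacons that read individual records, we prove the second term of the lower bound up to an additive $O(\epsilon w)$, provided the threshold is at least $9w$ away from $0$ and $N$.

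## I. Introduction

A Beacon tells researchers whether a biomedical database contains patients with a given feature. Hagestedt et al. [1] built MBeacon, a Beacon for DNA methylation data, and protected it with a differentially private mechanism called SVT². Independent noisy answers to one query could be averaged, so MBeacon records each response and replays it on request.

This record has one entry per query. The authors of [1] argue that its size is acceptable for their query set, but they do not ask whether it is necessary. A Beacon without privacy needs no such memory: it reads one count and compares it to a threshold. A private Beacon also has its database at hand. It might store a short secret and recompute old answers from that secret and a few counts.

Work on the randomness complexity of differential privacy suggests that this could succeed. Canonne, Su and Vadhan [5] showed that logarithmically many coins suffice for $M$ counting queries if one accepts a larger error, and later work reduced the running time and the error [6], [7]. A Beacon could store these coins. The lower bound in [5] is about $\log_2M$ bits, and it takes no account of how much data an answer reads. We show that the memory is polynomially large when answers are accurate and read little data.

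### A. Contributions

Let $w_0=\sqrt{ML}/\epsilon$. Up to a constant, this is the noise level of the Gaussian mechanism, which is optimal for releasing $M$ counts [3]. The following results hold in the parameter range given in the abstract.

**Lower Bound.** Every private count-based Beacon with $\ell$ probes and margin $w$ needs
$$S=\Omega\Big(L+\frac M\ell\Big(\frac{w_0}{w}\Big)^2\Big)$$
bits (Theorem 1). At margin $\Theta(w_0)$, a Beacon that reads a constant number of counts therefore needs $\Omega(M)$ bits. In this case MBeacon's policy of storing all answers is optimal up to a constant. To our knowledge, this is the first trade-off between memory and probes that is forced by the privacy of the answers.

**Matching Construction.** The bound is attained for every $\ell$ and $w$ in the range (Theorem 3). Until the memory reaches order $L$, it falls linearly in the number of probes and quadratically in the margin. The construction shows that the lower bound cannot be improved. It is not meant for deployment.

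**Beacons that Read Records.** We also treat Beacons whose probes return one feature of every patient (Theorem 2). Here we lose an additive $O(\epsilon w)$. At margin $\Theta(w_0)$, the bound remains tight for all $\ell$ up to a constant times $\sqrt{M/L}$.

These results concern information-theoretic privacy, as in [1]. They are asymptotic and do not cover the 60-patient databases in the experiments of [1].

### B. Organization

Section II collects background, and Section III defines the model. Section IV proves the lower bounds, with one proof deferred to the appendix. Section V gives the construction. Section VI discusses earlier work, and Section VII concludes.

## II. Background

### A. MBeacon

A query to MBeacon names a methylation position and a bin of values. The true answer is "Yes" if at least $T$ patients fall into that bin. SVT² compares this answer, with noise, to the one predicted by a public prior, and it stops after reporting $c$ disagreements. It sees the database only through the counts.

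We keep one bin per position. A database is then a matrix $\mathbb I\in\{0,1\}^{N\times M}$ with one row per patient, and its column sums are $\alpha_1,\dots,\alpha_M$. Lower bounds for these queries also hold when more bins can be queried.

### B. Differential Privacy and Information

A mechanism is $(\epsilon,\delta)$-differentially private if its output laws $P,P'$ on databases differing in one row satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$ [2].

Entropy $H$ and mutual information $I$ are measured in nats. For $V=(V_1,\dots,V_n)$ with independent components, we use the standard inequalities $I(V_i;Y)\le I(V_i;Y\mid V_{-i})$ and
$$\sum_iI(V_i;Y)\le I(V;Y)\le\sum_iI(V_i;Y\mid V_{-i}).\tag{1}$$
Let $h^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. The Hellinger distance $h$ is a metric, and $h^2$ is jointly convex. The next lemma is also standard.

**Lemma 1.** *Let $z$ be a uniform bit, and let $Y$ have law $P$ or $Q$ according to $z$. Then $\frac14h^2(P,Q)\le I(z;Y)\le h^2(P,Q)$.*

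*Proof.* Put $R=(P+Q)/2$. The information is the average of $\mathrm{KL}(P\|R)$ and $\mathrm{KL}(Q\|R)$. The lower bound follows from $\mathrm{KL}\ge h^2$ and the triangle inequality. By $\mathrm{KL}\le\chi^2$, each divergence is at most $\sum_y\frac{(P(y)-Q(y))^2}{2(P(y)+Q(y))}\le h^2(P,Q)$. ∎

## III. Beacon Model

A *Beacon with $S$ bits and $\ell$ probes* consists of two procedures.

- *Setup* reads the database, uses any amount of randomness, and outputs a secret state $s\in\{0,1\}^S$.
- *Answer* is deterministic. Given a state and a query $j$, it reads at most $\ell$ adaptively chosen columns and returns $Y_j\in\{+1,-1\}$, where $+1$ means "Yes".

The Beacon is *private* if the table $Y=(Y_1,\dots,Y_M)$ is $(\epsilon,\delta)$-differentially private. It has *margin $w$* if, for every database and every $j$ with $|\alpha_j-T|\ge w$,
$$\Pr[Y_j=\operatorname{sign}(\alpha_j-T)]\ge 2/3 .$$
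It is *count-based* if both procedures see columns only through their sums. As is usual for cell probes, computation and the public, data-independent program are free.

This model covers Beacons that fill their memory over time, as long as they answer all queries and repeat their answers. Setup asks every query once and keeps the resulting memory. Answer asks query $j$ again on a copy of that memory, with any fresh coins fixed, and is cut off after $\ell$ probes.

TABLE I. NOTATIONS.

| Notation | Description |
|---|---|
| $N$, $M$ | Numbers of patients and queries |
| $\alpha_j$, $T$, $w$ | Count for query $j$, threshold, margin |
| $S$, $\ell$ | Bits of memory, probes per query |
| $L$ | $\ln(1/\delta)$ |
| $w_0$, $\kappa$ | $\sqrt{ML}/\epsilon$ and $(w/w_0)^2$ |
| $g$ | $\lfloor L/(2\epsilon)\rfloor$ |

**Pure Privacy.** SVT² has $\delta=0$, where a simple observation settles the memory. All databases give $Y$ the same support, which has at most $2^S$ elements. Suppose that $1\le T\le N$, and that the true table has positive probability whenever it differs from the prior's in at most $c$ places. Then $S\ge\log_2\sum_{i\le c}\binom Mi$, for any $\epsilon$ and $\ell$. Running SVT² once on all queries and storing the reported disagreements attains this, up to rounding. The substantial case is therefore $\delta>0$.

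**Parameters.** From now on, $N,M\ge2$, the numbers $T,w,\ell$ are integers, $1\le\ell\le M$, and
$$0<\delta\le(NM)^{-4},\qquad0<\epsilon\le L/2,\qquad9w_0\le w\le M/\epsilon,\qquad w\le T\le N-w.\tag{2}$$
These conditions give $M\ge81L$ and $w\ge81L/\epsilon$. Together with $L\ge4\ln(2M)$, this yields
$$L\ge27,\qquad M\ge2000,\qquad L/(4\epsilon)\le g\le w/162 .$$

Two databases are *close* if they differ in at most $g$ rows. For a count-based Beacon, we also call them close if corresponding counts differ by at most $g$. Any two count vectors at $\ell_\infty$-distance one come from neighboring databases, so in both cases close inputs are at most $g$ privacy steps apart.

**Lemma 2.** *Let $\delta_1=\delta^{1/4}/M$. For a private Beacon, the laws of $Y$ on close databases satisfy*
$$P(E)\le e^{L/2}P_0(E)+\delta_1 .\tag{3}$$
*If the database is a function of a random variable $V$ and is always close to one fixed database, then $I(V;Y)\le L$.*

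*Proof.* Group privacy gives (3), since $g\epsilon\le L/2$ and $ge^{g\epsilon}\delta\le N\sqrt\delta\le\delta_1$.

Let $P_0$ belong to the fixed database, and let $Q$ be the average of $P_0$ and the uniform law on $\{\pm1\}^M$. For a close database with law $P$, put $E=\{y:P(y)>2e^{L/2}P_0(y)\}$. By (3), $P(E)\le P(E)/2+\delta_1$, so $P(E)\le2\delta_1$. The ratio $P/Q$ is at most $4e^{L/2}$ outside $E$ and at most $2^{M+1}$ everywhere. Hence
$$\mathrm{KL}(P\|Q)\le L/2+\ln4+2\delta_1(M+1)\le L .$$
The mutual information is at most the average of these divergences. ∎

## IV. Lower Bound

### A. Intuition

Choose about $M/\ell$ queries at random. They rarely read each other's columns. Now move each of their counts by about $w/m$, or leave it in place, according to a hidden bit. An accurate answer has to change somewhere between $T-w$ and $T+w$. About one chosen answer in $m$ therefore reveals its bit to someone who knows the state.

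Privacy allows the table to reveal only $O(\kappa/m^2)$ nats per moved count. If $m$ is a large multiple of $\kappa$, this is much less than $1/m$. The state must account for the difference, which has order $M/(\ell\kappa)$.

The difficulty is that the state depends on the data. Setup could choose a state that is accurate only on the present database, or one that keeps all counts away from the points where answers change. The next lemma shows that such choices must themselves be paid for in memory.

### B. A Probe Inequality

We parametrize columns by points on a circle, so that moving a count does not change the input distribution. A *circular ensemble* consists of a uniform $u\in(\mathbb R/\mathbb Z)^M$, an independent random variable $\xi$, and a database whose $j$th column is a function of $(u_j,\xi)$.

Let $P_u$ be the law of $Y$ given $u$, and define
$$D(\eta)=\sum_{j=1}^M\mathbb E_u\,h^2(P_u,P_{u+\eta e_j}).$$
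Let $\psi(t)=\operatorname{sign}(\sin2\pi t)$ if $|\sin2\pi t|\ge1/2$, and $\psi(t)=0$ otherwise. This function is nonzero on two thirds of the circle, and $\psi(t+\frac12)=-\psi(t)$.

**Lemma 3.** *Consider a circular ensemble and any Beacon with $S$ bits and $\ell$ probes such that*
$$\frac1M\sum_j\mathbb E[Y_j\psi(u_j)]\ge\frac15 .\tag{4}$$
*Let $k=\lceil M/(40\ell)\rceil$. Then, for every integer $m\ge1$,*
$$\frac k{600\,m}\le2S+H(Y\mid u)+\frac kM\,D\Big(\frac1{2m}\Big).\tag{5}$$

The lemma does not assume privacy. We outline the argument here and prove it in the appendix.

*Proof sketch.* Write $u=x+z/(2m)$ with hidden bits $z$, and examine $k$ random queries in turn. Call a query pivotal if flipping its own bit changes its answer. For each fixed state, a supermartingale bounds the probability that many queries are accurate while few are pivotal. Summing over all states shows that the true state has $\Omega(k/m)-O(S)$ pivotal queries in expectation. Each of them saves one bit in a description of the hidden bits, which bounds an entropy of $Y$ from below. Lemma 1 bounds the same entropy from above. ∎

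### C. Count-Based Beacons

**Theorem 1.** *Under (2), every private count-based Beacon with $S$ bits, $\ell$ probes and margin $w$ satisfies*
$$S=\Omega\Big(L+\frac{M^2L}{\ell\,\epsilon^2w^2}\Big),$$
*with an absolute implied constant.*

*Proof.* The second term equals $M/(\ell\kappa)$. It suffices to prove
$$3S+9L=\Omega\big(M/(\ell\kappa)\big),\tag{6}$$
$$S=\Omega(L).\tag{7}$$
For real $a$, let $\operatorname{cnt}(a)$ be $T+\lfloor a\rfloor$ clipped to $[T-w,T+w]$. If $|a-a'|\le g$, then $|\operatorname{cnt}(a)-\operatorname{cnt}(a')|\le g$.

**Proof of (6).** Set
$$m=\lceil2\cdot10^7\kappa\rceil,\qquad\eta=\frac1{2m},\qquad d=\Big\lceil\frac{19w\eta}g\Big\rceil,\qquad\tau=\frac\eta d .$$
Take $\xi$ uniform in $\{0,1\}^M$ and use the counts
$$\alpha_j=\operatorname{cnt}\big(3w\sin2\pi(u_j+\tau\xi_j)\big).$$
The bit $\xi_j$ moves the argument of $\operatorname{cnt}$ by at most $6\pi w\tau\le g$. If $\psi(u_j)\ne0$, we therefore have $\alpha_j=T+w\psi(u_j)$. Hence $\mathbb E[Y_j\psi(u_j)]\ge\frac23\cdot\frac13$, and (4) holds.

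Given $u$, every possible database is close to the one with $\xi=0$. Lemma 2 gives $I(\xi;Y\mid u)\le L$. Given $u$ and $\xi$, the table is a function of the state. Therefore
$$H(Y\mid u)\le S+L .$$

Next we bound $D$. Fix $j$, and let $Q_u$ be the law of $Y$ given $u$ and $\xi_j=0$. The law given $u$ and $\xi_j=1$ is $Q_{u+\tau e_j}$, so $P_u=\frac12(Q_u+Q_{u+\tau e_j})$. Joint convexity, the translation invariance of $u$, and Lemma 1 give
$$\mathbb E\,h^2(P_u,P_{u+\tau e_j})\le\mathbb E\,h^2(Q_u,Q_{u+\tau e_j})\le4I(\xi_j;Y\mid u).$$
Summing over $j$ and using (1), we get $D(\tau)\le4L$. The triangle inequality then gives $D(\eta)\le4d^2L$. Since $d\le38\epsilon w/(mL)+1$,
$$D(\eta)\le12000\,M\kappa/m^2+8L .$$
Lemma 3 now yields
$$\frac k{600m}\le3S+9L+\frac{12000\,k\kappa}{m^2}.$$
By the choice of $m$, the last term is at most $k/(1200m)$. This proves (6).

**Proof of (7).** If $S=0$, the table is deterministic. Privacy then makes it constant, which contradicts accuracy. So $S\ge1$. We may also assume $2^S\le\delta^{-1/4}$, since otherwise (7) holds.

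Draw $a\sim\mathcal N(0,4w^2I_M)$, with density $\varphi$, and use the counts $\operatorname{cnt}(a_j)$. Let $P_a$ be the law of $Y$ given $a$. Its support $\mathcal Y(a)$ has at most $2^S$ elements. The event $\mathcal E=\{P_a(Y)>\delta_1\}$ thus fails with probability at most $2^S\delta_1\le1/M$.

If $P_a(y)>\delta_1$, then (3) implies $y\in\mathcal Y(a-gy)$. Consequently,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{\varphi(a-gY)}{\varphi(a)}\Big]\le\sum_y\int\mathbf 1[y\in\mathcal Y(a-gy)]\,\varphi(a-gy)\,da=\int|\mathcal Y(a')|\,\varphi(a')\,da'\le2^S.\tag{8}$$

On the other hand, accuracy gives
$$\mathbb E[Y_ja_j]\ge\tfrac13\mathbb E|a_j|-\tfrac43\mathbb E\big[|a_j|\mathbf 1_{|a_j|<w}\big]=2w\sqrt{2/\pi}\,\big(\tfrac13-\tfrac43(1-e^{-1/8})\big)\ge\frac w4 .$$
Also $\mathbb E\langle a,Y\rangle^2\le4w^2M^2$. By Cauchy–Schwarz, $\langle a,Y\rangle\ge wM/8$ with probability at least $1/256$. On this event,
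$$\ln\frac{\varphi(a-gY)}{\varphi(a)}=\frac{2g\langle a,Y\rangle-g^2M}{8w^2}\ge\frac{gM}{64w}\ge\frac L{256},$$
where we used $g\le w/8$ and then $g\ge L/(4\epsilon)$ and $w\le M/\epsilon$. By (8),
$$2^S\ge\Big(\frac1{256}-\frac1M\Big)e^{L/256}\ge\frac{e^{L/256}}{512}.$$
Hence $10S\ge S+9\ge L/256$. ∎

### D. Beacons that Read Records

For a general Beacon, databases with similar counts need not be close. We therefore use independent patients, as in fingerprinting arguments [4]. As in [3], we duplicate them to obtain the dependence on $\delta$.

**Theorem 2.** *Assume (2) and $9w\le T\le N-9w$. There is an absolute constant $c_0>0$ such that every private Beacon with $S$ bits, $\ell$ probes and margin $w$ satisfies*
$$S\ge c_0\frac{M^2L}{\ell\,\epsilon^2w^2}-23\,\epsilon w .$$

*Proof.* Let $n=2\lceil8w/g\rceil$. Then $n\ge2592$, $16w\le ng\le17w$, and $nL\le68\epsilon w$.

Put $p_j=\frac12+\frac14\sin2\pi u_j$. For independent uniform $\xi_{ij}\in[0,1]$, let $X_{ij}=\mathbf 1[\xi_{ij}\le p_j]$. The database contains $g$ copies of each of the rows $X_1,\dots,X_n$. We add $T-ng/2$ rows of ones and $N-T-ng/2$ rows of zeros, so that
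$$\alpha_j=T+g\Big(\sum_iX_{ij}-\frac n2\Big).$$
If $\psi(u_j)\neq0$, then $|p_j-\frac12|\ge\frac18$. By Hoeffding's inequality, $\psi(u_j)(\alpha_j-T)\ge ng/16\ge w$ except with probability $e^{-n/128}\le e^{-20}$. Thus (4) holds.

Fix $u$. Changing $X_i$ affects $g$ rows, so Lemma 2 gives
$$I(X_i;Y)\le I(X_i;Y\mid X_{-i})\le L.$$
By (1), $I(X;Y)\le nL$. Averaging over $u$ gives $H(Y\mid u)\le S+68\epsilon w$.

For fixed $u$, consider the Fisher information $\mathcal I_j(u)=\sum_y(\partial_{u_j}P_u(y))^2/P_u(y)$. The sum runs over the support of $P_u$, which does not depend on $u$. Differentiating the product law of $X$ gives
$$\partial_{u_j}\ln P_u(Y)=\frac{\partial_{u_j}p_j}{p_j(1-p_j)}\sum_i\big(\mathbb E[X_{ij}\mid Y]-p_j\big).$$
The square of the prefactor is at most $(8\pi/3)^2<72$. Pinsker's inequality gives $\mathbb E(\mathbb E[X_{ij}\mid Y]-p_j)^2\le\frac12I(X_{ij};Y)$. By Cauchy–Schwarz and (1),
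$$\sum_j\mathcal I_j(u)\le36n\sum_{i,j}I(X_{ij};Y)\le36n^2L .$$
Applying Cauchy–Schwarz along a segment gives
$$h^2(P_u,P_{u+\eta e_j})\le\frac\eta4\int_0^\eta\mathcal I_j(u+te_j)\,dt .$$
With $m$ and $\eta$ as in the proof of (6), we obtain $D(\eta)\le9\eta^2n^2L\le12000\,M\kappa/m^2$. Lemma 3 gives $k/(1200m)\le3S+68\epsilon w$, as required. ∎

**Few Disagreements.** Suppose a Beacon needs to be accurate only when at most $c$ true answers differ from the prior. Fix all but $c$ columns so that they agree with the prior. Theorems 1 and 2 then apply with $c$ in place of $M$, in both their assumptions and their conclusions.

## V. Matching Construction

### A. Intuition

We split the counts into blocks of size at most $\ell$. Each block has a public list of candidate noisy count vectors. The Beacon selects a candidate with probabilities that are concentrated on one favorite but vary slowly with the data. Selecting the favorite costs almost no memory, because Answer can find it by reading the block.

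### B. Background on the Poisson Private Representation

The selection rule is the Poisson private representation of Liu, Chen, Özgür and Li [9]. Their general analysis multiplies the privacy parameter by $2\lambda$, where $\lambda$ is the exponent below. We need the smaller loss $O(\sqrt\lambda)$ across the blocks, and we prove it in Section V-D.

For a block of $b$ counts, let $(v_i,t_i)_i$ be a Poisson process of unit intensity on $\mathbb R^b\times(0,\infty)$. Let $\phi$ be the density of $\mathcal N(0,w^2I_b)$, and let $\lambda\ge2$. On the counts $\alpha$ of the block, select an index $i^*$ with probabilities
$$p_i=\frac{\Gamma_i^{-\lambda}}{\sum_{i'}\Gamma_{i'}^{-\lambda}},\qquad\Gamma_i=\frac{t_i}{\phi(v_i-\alpha)}.\tag{9}$$
We use two known facts.

1. By the mapping and marking theorems, the $\Gamma_i$ form a Poisson process of rate one, and the $v_i$ are independent marks with law $\mathcal N(\alpha,w^2I_b)$. In particular, $v_{i^*}$ has this law [9].
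2. The $p_i$ are Poisson–Dirichlet weights with parameters $(1/\lambda,0)$, and $p_{i^*}$ has law $\mathrm{Beta}(1-1/\lambda,1/\lambda)$ [10].

The second fact gives $\mathbb E[1-p_{i^*}]=1/\lambda$. The Beta density is at most $\lambda^{-1}x^{-1/2}(1-x)^{-1}$, and $x^{-1/4}-1\le x^{-1/4}(1-x)$. Therefore
$$\mathbb E\,p_{i^*}^{-1/4}\le1+\frac1\lambda\int_0^1x^{-3/4}dx=1+\frac4\lambda .\tag{10}$$

### C. The Beacon

Set
$$\lambda=\frac\kappa{36},\qquad\ell'=\min\Big\{\ell,\Big\lfloor\frac{4M}{\lambda L}\Big\rfloor\Big\},\qquad B=\Big\lceil\frac M{\ell'}\Big\rceil,\qquad K=\frac{16B}\lambda+8L .$$
By (2), $2\le\lambda\le M/(36L)$. Hence $\ell'\ge1$, $B\le2M/\ell'$, and $K=O(L+M/(\ell\kappa))$.

Split the queries into $B$ blocks of size at most $\ell'$. A *codebook* $R$ contains an independent Poisson process for each block. Let $p^R_\alpha$ be the product of the laws (9). It is a law on vectors $\mathbf i$ with one index per block.

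A *seed* is a vector $\omega\in[0,1)^B$. It selects one index per block by inverting the distribution function of (9), for a fixed enumeration of the points. A uniform seed selects $\mathbf i\sim p^R_\alpha$. The index in each block depends only on the codebook, the seed and the counts of that block.

The program contains codebooks $R_1,\dots,R_{n_1}$ and seeds $\omega_1,\dots,\omega_{n_2}$, which are fixed in the proof.

**Algorithm 1: Setup.**

1. Draw $r$ uniformly from $\{1,\dots,n_1\}$, and draw $\mathbf i\sim p^{R_r}_\alpha$.
2. Let $q$ be the index of the first seed that selects $\mathbf i$. If there is none, let $q=1$.
3. Store $(r,q)$.

**Algorithm 2: Answer to query $j$.**

1. Read the counts of the block containing $j$.
2. Find the candidate $v$ that $\omega_q$ selects in this block of $R_r$.
3. Return "Yes" if the coordinate of $v$ belonging to $j$ is at least $T$, and "No" otherwise.

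### D. Privacy, Accuracy and Memory Proof

**Theorem 3.** *Under (2), the codebooks and seeds can be chosen so that Algorithms 1 and 2 form a private count-based Beacon with $\ell$ probes, margin $w$, and*
$$S=O\Big(L+\frac{M^2L}{\ell\,\epsilon^2w^2}\Big).$$

*Proof.* First let $R$ be random, and let $\mathbf i\sim p_\alpha^R$. We bound the probabilities of three bad events.

**Large Privacy Loss.** Let $\|\alpha-\alpha'\|_\infty\le1$, and consider one block. Put $G_i=\ln\frac{\phi(v_i-\alpha')}{\phi(v_i-\alpha)}$. Given the $\Gamma_i$, these variables are independent and identically distributed Gaussians with variance at most $\ell'/w^2$. The selection probabilities on $\alpha'$ are $p'_i\propto p_ie^{\lambda G_i}$.

Let $\theta=3L/\epsilon\ge1$. Jensen's inequality gives
$$\Big(\frac{p_{i^*}}{p'_{i^*}}\Big)^\theta=\Big(\sum_ip_ie^{\lambda(G_i-G_{i^*})}\Big)^\theta\le\sum_ip_ie^{\theta\lambda(G_i-G_{i^*})}.$$
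The exponential equals one for $i=i^*$. For every other $i$, its mean given the $\Gamma$'s and $i^*$ is at most $e^\zeta$, where
$$\zeta=\frac{\theta^2\lambda^2\ell'}{w^2}=\frac{\lambda L\ell'}{4M}\le1 .$$
These other indices have expected total weight $1/\lambda$. Thus
$$\mathbb E\Big(\frac{p_{i^*}}{p'_{i^*}}\Big)^\theta\le1+\frac{e^\zeta-1}\lambda\le1+\frac{2\zeta}\lambda\le e^{L\ell'/(2M)}.$$
The product over the $B$ independent blocks is at most $e^L$. By Markov's inequality,
$$\Pr\big[p^R_\alpha(\mathbf i)>e^\epsilon p^R_{\alpha'}(\mathbf i)\big]\le e^{L-\theta\epsilon}=\delta^2.\tag{11}$$

**Unlikely Selection.** By (10) and Markov's inequality,
$$\Pr\big[p^R_\alpha(\mathbf i)<e^{-K}\big]\le e^{4B/\lambda-K/4}=\delta^2.\tag{12}$$

**Wrong Answer.** The selected value for query $j$ has law $\mathcal N(\alpha_j,w^2)$. If $|\alpha_j-T|\ge w$, then
$$\Pr[\text{this value is on the wrong side of }T]\le0.16 .\tag{13}$$

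**Fixing the Codebooks.** Over all $\alpha,\alpha'$ and $j$, there are at most $n_0=3M(N+1)^{2M}$ events of the forms (11)–(13). The probability of each, conditioned on $R$, lies in $[0,1]$. Draw $n_1=\lceil\delta^{-4}\ln n_0\rceil$ independent codebooks. By Hoeffding's inequality and a union bound, some outcome has the following property: if $R$ is uniform among these codebooks, all bounds (11)–(13) hold with $\delta^2$ added. Fix this outcome. By (2), $\log n_1=O(L)$.

**Fixing the Seeds.** At most $n_3=n_1(N+1)^Me^K$ triples $(r,\alpha,\mathbf i)$ satisfy $p^{R_r}_\alpha(\mathbf i)\ge e^{-K}$. Draw $n_2=\lceil e^K\ln(2n_3)\rceil$ independent uniform seeds. For each such triple, the probability that no seed selects $\mathbf i$ is at most $1/(2n_3)$. We can therefore fix seeds that cover all these triples. The state has $\lceil\log_2(n_1n_2)\rceil=O(K)$ bits, as claimed.

Finally, the pair $(r,\mathbf i)$ drawn by Setup is $(\epsilon,2\delta^2)$-differentially private by (11). By (12), the table $Y$ equals a fixed function of this pair except with probability $2\delta^2$. Hence $Y$ is differentially private with parameters $\epsilon$ and
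$$2\delta^2(2+e^\epsilon)\le2\delta^2(2+\delta^{-1/2})\le\delta .$$
If $|\alpha_j-T|\ge w$, then $Y_j$ is wrong with probability at most $0.16+3\delta^2<1/3$. ∎

## VI. Related Work

Our problem comes from the treatment of repeated queries in [1]. Our model is a private version of the systematic data structures studied by Gál and Miltersen [12], where the input remains readable and only the additional bits are charged.

**Randomness in Differential Privacy.** The closest work is that of Canonne, Su and Vadhan [5]. Up to logarithmic factors, they use about $M/t$ coins at error $tw_0$. Ghentiyala [6] obtained a similar trade-off in polynomial time. Ghentiyala et al. [7] improved the trade-off between coins and error, and Kalinin and Pagh [8] reduced the private randomness with the help of public randomness.

A mechanism with at most $S$ coins whose answers each read $\ell$ counts is a Beacon in our sense, so Theorem 1 applies to it. Our lower bounds go further, because Setup may use unlimited coins and then compress the result with the help of the data.

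**Space in Differential Privacy.** Dinur et al. [14] proved space lower bounds for private algorithms that answer from a summary alone. Epasto, Lyu and Manurangsi [15] proved such bounds for private streaming algorithms. In these models the input cannot be read again, whereas our Beacons retain access to it.

Under computational differential privacy [16], one can derive the Gaussian noise for query $j$ from a pseudorandom function. This well-known approach needs one probe and one short key. Our bounds show how much memory it saves over information-theoretic privacy.

**Techniques.** Summing Hellinger distances over coordinates follows Bar-Yossef et al. [13]. Handling advice by compression and by union bounds is familiar from cryptography with preprocessing, see for example [17]. The proof of (7) is related to the volume arguments for rounding schemes of Vander Woude et al. [18]. The benefit of rounding many coordinates jointly goes back to Kindler et al. [19]. Fixing the codebooks is Newman's argument [11].

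The new steps are Lemma 3 and the analysis of the rule of [9] across blocks. Lemma 3 loses only one factor of $\ell$, even with adaptive probes and data-dependent memory.

## VII. Conclusion

Under (2), we determined up to a constant factor how much a private count-based Beacon must remember. With Gaussian-level accuracy and a constant number of probes, it needs a constant fraction of the bits that MBeacon's full table would use. More probes or a wider margin reduce the memory at the rate $M(w_0/w)^2/\ell$, down to order $\log(1/\delta)$.

Two questions remain open. First, we do not know whether the additive loss in Theorem 2 can be removed. Second, our construction uses a very large program, and we do not know whether efficient procedures can attain the whole trade-off.

## VIII. Appendix

### A. Full Proof of Lemma 3

Let $\eta=1/(2m)$. Draw a uniform $z\in\{0,1\}^M$ and a uniform sequence $J=(j_1,\dots,j_k)$ of distinct indices. They are independent of each other and of $(u,\xi,s)$. Put $x=u-\eta z$. Then $x$ is uniform and independent of $z$, so the pairs $(x_j,z_j)$ are independent and uniform.

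For each fixed state $\sigma\in\{0,1\}^S$, we define an exploration that knows $\xi$. To *open* a coordinate $i$ means to reveal $(x_i,z_i)$, which determines column $i$. Initially no coordinate is open. Step $r$ treats $j=j_r$ as follows.

- If $j$ is already open, skip the step and set $A_r^\sigma=V_r^\sigma=0$.
- Otherwise, run Answer on $(\sigma,j)$ twice, once with $u_j$ replaced by $x_j$ and once with $u_j$ replaced by $x_j+\eta$. Open every other coordinate that either run probes. Call the two results $f_0$ and $f_1$. Then open $j$, and set
$$A_r^\sigma=f_{z_j}\,\psi(u_j),\qquad V_r^\sigma=\mathbf 1[f_0\ne f_1].$$

The step is *pivotal* if $V_r^\sigma=1$. Let $A=\sum_rA^s_r$ and $V=\sum_rV^s_r$ be the totals for the true state $s$. Let $W=(\xi,J,x,z_{J^c})$, where $J^c$ is the set of indices outside $J$. We prove four inequalities:
$$\mathbb EA\ge k/10,\tag{14}$$
$$\mathbb EV\ge k/(400m)-S\ln2,\tag{15}$$
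$$H(Y\mid W)\ge(\mathbb EV-S)\ln2,\tag{16}$$
$$H(Y\mid W)\le H(Y\mid u)+(k/M)\,D(\eta).\tag{17}$$
Inequality (14) is used to prove (15). The last three together imply (5), because $\ln2/400\ge1/600$ and $\ln2+\ln^22\le2$.

**Proof of (14).** Consider the exploration for the true state. The set of coordinates opened before step $r$ is determined by $(s,\xi,x,z,j_1,\dots,j_{r-1})$. Apart from $j_1,\dots,j_{r-1}$, it has at most $2\ell(r-1)\le M/20$ elements. Given these variables, $j_r$ is uniform among at least $39M/40$ indices. So step $r$ is skipped with probability at most $2/39<1/10$.

If the step is not skipped, then $f_{z_j}=Y_j$. Hence
$$A_r^s\ge Y_{j_r}\psi(u_{j_r})-\mathbf 1[\text{step $r$ is skipped}].$$
The index $j_r$ is uniform and independent of $(u,Y)$. By (4), $\mathbb EA_r^s\ge\frac15-\frac1{10}$. □

**Proof of (15).** Fix $\sigma$, without conditioning on the event $s=\sigma$. Let $\mathcal F_r$ be generated by $\xi$, $J$ and everything opened in the first $r$ steps of the exploration for $\sigma$. The variables $A_r^\sigma$ and $V_r^\sigma$ are $\mathcal F_r$-measurable. Given $\mathcal F_{r-1}$, the unopened pairs are still independent and uniform.

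Suppose step $r$ is not skipped, and condition also on all coordinates other than $j=j_r$. The output of Answer on $(\sigma,j)$ is now a fixed function $f:\mathbb R/\mathbb Z\to\{\pm1\}$ of $u_j$. For a uniform $t$,
$$\begin{aligned}\mathbb E[f(t)\psi(t)]&=\tfrac12\,\mathbb E\big[(f(t)-f(t+\tfrac12))\psi(t)\big]\\&\le\Pr[f(t)\ne f(t+\tfrac12)]\\&\le m\Pr[f(t)\ne f(t+\eta)],\end{aligned}$$
since $m$ steps of length $\eta$ cover half the circle. Both $u_j$ and $x_j$ are uniform, so
$$\mathbb E[A_r^\sigma\mid\mathcal F_{r-1}]\le m\,\mathbb E[V_r^\sigma\mid\mathcal F_{r-1}].\tag{18}$$
This also holds for a skipped step.

Let $\gamma=1/(20m)$. For $a\in[-1,1]$ and $v\in\{0,1\}$,
$$e^{\gamma a-v}=e^{\gamma a}-(1-e^{-1})e^{\gamma a}v\le1+\gamma a+\gamma^2-v/2 .$$
With (18) and $\gamma m\le1/2$, this gives $\mathbb E[e^{\gamma A_r^\sigma-V_r^\sigma}\mid\mathcal F_{r-1}]\le1+\gamma^2$. Therefore
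$$\mathbb E\exp\sum_r(\gamma A_r^\sigma-V_r^\sigma)\le e^{k\gamma^2}.$$
The exponential for the true state is at most the sum of the exponentials for all states, so $\mathbb Ee^{\gamma A-V}\le2^Se^{k\gamma^2}$. Jensen's inequality and (14) now give
$$\mathbb EV\ge\frac{\gamma k}{10}-k\gamma^2-S\ln2\ge\frac k{400m}-S\ln2 .$$
□

**Proof of (16).** We describe $z_J$ to a decoder who knows $(W,s,Y)$. The decoder simulates the exploration for $s$. It already knows $x$ and all bits outside $J$.

Whenever a run of Answer opens a new coordinate $i\in J$, the decoder takes $z_i$ from the message. At the end of an unskipped step it knows $f_0$ and $f_1$. If they differ, it deduces $z_j$ from $Y_j=f_{z_j}$. Otherwise it takes $z_j$ from the message.

Every coordinate of $J$ is opened exactly once, so the message has $k-V$ bits. The decoder knows when it has finished, so the code is prefix-free for each value of $(W,s,Y)$. Hence
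$$H(z_J\mid W,s,Y)\le(k-\mathbb EV)\ln2.$$
Since $H(z_J\mid W)=k\ln2$, we obtain
$$(\mathbb EV)\ln2\le I(z_J;s,Y\mid W)\le S\ln2+H(Y\mid W).$$
□

**Proof of (17).** Removing $\xi$ from the conditioning can only increase the entropy. The law of $Y$ given $(J,x,z)$ is $P_u$. Thus
$$H(Y\mid W)\le H(Y\mid J,x,z_{J^c})=H(Y\mid u)+I(z_J;Y\mid J,x,z_{J^c}).$$
Each index lies in $J$ with probability $k/M$, independently of $(x,z,Y)$. By (1), the last term is at most
$$\frac kM\sum_jI(z_j;Y\mid x,z_{-j}).$$
Given $(x,z_{-j})$, the bit $z_j$ selects between $P_{u'}$ and $P_{u'+\eta e_j}$. Here $u'=u-\eta z_je_j$ is a function of $(x,z_{-j})$ and is uniformly distributed. By Lemma 1, the sum is at most $D(\eta)$. □

This completes the proof of Lemma 3. ∎
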